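# Model-Based Projection Pursuit When the Model Is Wrong: The Skew-t Likelihood and Fisher's Discriminant Subspace in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** The shape vector of a skew-t distribution fitted by maximum likelihood has been proposed for summarizing gene expression data and uncovering tumor subtypes. Its known justification requires skew-t data, which a population with subtypes generally does not supply. This paper gives a justification outside the fitted model. The data follow a normal location-scale mixture with proportional covariance matrices, whose centers span a fixed number of dimensions. The mixing law is fixed but arbitrary, up to an integrability condition that allows Cauchy tails. The fitted degrees of freedom lie in a compact interval, and the dimension $p$ and sample size $n$ satisfy $p/n\to0$ and $(\log n)/p\to0$. We prove that, at every root of the likelihood equations whose shape size stays away from zero and infinity, the shape vector lies at squared distance $(1+o_P(1))\,p/(n\hat J)$ from Fisher's discriminant subspace, where $\hat J$ is computed from the fit. The rate is optimal, and the formula yields chi-squared tests for irrelevant genes. The maximum likelihood estimate is such a root when an explicit limiting likelihood gain is positive. This covers the skew-t model with nonzero shape, and also mixtures for which maximal skewness and maximal kurtosis both miss the discriminant direction.

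**Keywords:** skew-t distribution; projection pursuit; misspecified likelihood; discriminant subspace; high-dimensional data

## 1. Introduction

Projection pursuit summarizes multivariate data through non-normal projections [1]. Arevalillo and Navarro [2] proved that the shape vector of a skew-t (ST) distribution with more than four degrees of freedom maximizes both skewness and kurtosis. They estimated this vector for groups of genes and clustered breast cancer patients on the resulting projections. Maximum likelihood (ML) appeared to give the clearest subtypes.

This finding lies outside their theorem, which describes a single homogeneous population. If subtypes exist, why should a wrong likelihood point towards them, and how much noise does its projection contain? Their simulations also show ML deteriorating as the dimension grows, which raises the question of how many observations it needs.

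The benchmark for such a projection is Fisher's discriminant subspace. At the population level it can be recovered, under suitable conditions, by kurtosis [3], by third moments [4,5] and by invariant coordinate selection [6,7]. Limiting distributions are known in fixed dimension for two normal groups with a common covariance matrix [8,9]. In growing dimension, criteria designed for two balanced, light-tailed groups succeed with a sample size nearly linear in $p$ [10,11], and [10] also describes the landscape of its criterion. A normal law truncated by a half-space, a relative of the skew-normal, can be learned from about $p^2$ observations [12]. None of these works concerns the ST likelihood, and we know of no error formula for its shape estimate in growing dimension, even for ST data.

This paper answers both questions for normal location-scale mixtures with proportional covariance matrices. The assumptions are conditions (C1) and (C2) below, and a compact range for the fitted degrees of freedom. Theorem 1 gives the distance to Fisher's subspace, with its exact asymptotic constant, for all roots with a shape of moderate size. The constant can be computed without knowing the number, proportions or tails of the groups. Theorem 2 gives a condition under which the ML estimate is such a root. It is enough that $n/p\to\infty$, so the fitted scale matrix may have many more entries than there are observations.

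Several ideas are borrowed. The result is an unsupervised counterpart of the theorems of Brillinger [13] and Li and Duan [14] on regression with a wrong link. Gaussian integration by parts is the basic tool of non-Gaussian component analysis [15]. The concentration of the weights of symmetric robust scatter estimators in high dimension is known [16–18]; Lemma A3 gives a version for skewed likelihood equations with unknown location. Uniform convergence of projections when $p/n\to0$ appears in [19], and our existence argument uses the homogeneous coordinates of [20].

Section 2 describes the fitted model and the true one. Section 3 states the main results, Section 4 applies them to specific populations, and Section 5 discusses their limits. The proofs are in Appendix A.

## 2. Background and Motivation

### 2.1. The Skew-t Likelihood

Let $x_1,\dots,x_n\in\mathbb R^p$ be the data, and write $\langle h\rangle=n^{-1}\sum_i h_i$ for sample averages. The ST parameter [21] is $\theta=(\xi,\Omega,\eta,\nu)$: location, positive definite scale matrix, shape vector and degrees of freedom. Throughout, $\nu$ ranges over a fixed interval $[\nu_0,\nu_1]$ with $0<\nu_0\le\nu_1<\infty$. Put $m=\nu+p$ and

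$$e_i=x_i-\xi,\qquad Q_i=e_i^\top\Omega^{-1}e_i,\qquad w_i=\frac{m}{\nu+Q_i},\qquad t_i=\sqrt{w_i}\,\eta^\top e_i .$$

Let $f_m$ and $T_m$ be the Student density and distribution function with $m$ degrees of freedom, and let $\zeta_m=f_m/T_m$. The average log-likelihood is

$$\ell(\theta)=\ell_0(\xi,\Omega,\nu)+\langle\log 2T_m(t)\rangle,\qquad \ell_0=c(\nu,p)-\tfrac12\log\det\Omega-\tfrac m2\langle\log(\nu+Q)\rangle, \tag{1}$$

where $c(\nu,p)$ is the normalizing term.

A *root* is a parameter at which the derivatives of $\ell$ in $\xi$, $\Omega$ and $\eta$ vanish. No equation is imposed on $\nu$. The *shape size* is $\alpha_*=(\eta^\top\Omega\eta)^{1/2}$, and a root is *$b$-regular* if $1/b\le\alpha_*\le b$.

### 2.2. Populations with Latent Subtypes

The observations are independent copies of

$$X=\mu+\Gamma\left\{\binom{M}{0}+S\binom{G}{g}\right\}. \tag{2}$$

Here $M\in\mathbb R^k$ and $S>0$ are latent and may be dependent. The vector $(G,g)\in\mathbb R^k\times\mathbb R^q$, with $q=p-k$, is standard normal and independent of $(M,S)$. The vector $\mu$ and the invertible matrix $\Gamma$ are arbitrary. We assume:

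**(C1)** The number $k$ and the law of $(M,S)$ do not depend on $n$, and $E\exp\{c(1+|M|^2)/S^2\}<\infty$ for some $c>0$.

**(C2)** As $n\to\infty$, $p/n\to0$ and $(\log n)/p\to0$.

Condition (C1) does not require $X$ to have a mean. It covers all finite mixtures of normal and Student distributions with proportional scale matrices, with possibly different degrees of freedom.

Define
$$\mathcal F=\{d\in\mathbb R^p:\text{ the last }q\text{ coordinates of }\Gamma^\top d\text{ vanish}\}.$$
When the support of $M$ affinely spans $\mathbb R^k$, this is Fisher's discriminant subspace: the span of the differences between centers, multiplied by $(\Gamma\Gamma^\top)^{-1}$. For two groups it is the line of Fisher's linear discriminant.

It is convenient to standardize by setting

$$r=\frac{S^{-1}}{(ES^{-2})^{1/2}},\qquad y=C^{-1/2}\left\{\frac{M-E(r^2M)}{S}+G\right\}, \tag{3}$$

where $C$ is the second moment matrix of the vector in braces. Then $Er^2=1$, $E(ry)=0$ and $E(yy^\top)=I$. An affine change of coordinates turns $X$ into $(y,g)/r$ and $\mathcal F$ into $\mathbb R^k\times\{0\}$.

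### 2.3. Motivating Example

Take $\Gamma=I$, $p\ge2$, and two equally likely normal groups with $(M,S^2)=(L,1+\rho)$ or $(-L,1-\rho)$, where $0<\rho<1$. The projection on a unit vector with first coordinate $c$ has squared skewness and excess kurtosis

$$\gamma_1=\frac{9\rho^2c^2L^2}{(1+c^2L^2)^3},\qquad \gamma_2=\frac{3\rho^2-2c^4L^4}{(1+c^2L^2)^2}.$$

Fisher's direction has $c^2=1$. Kurtosis is maximal at $c=0$, where the projected centers coincide. If $L^2>1/2$, skewness is maximal at $c^2=1/(2L^2)$, which moves away from Fisher's direction as the groups separate. Nevertheless, the results below show that under (C2) the ML shape vector finds Fisher's direction in this example.

## 3. Likelihood-Based Projection Pursuit Under Misspecification

### 3.1. Roots of the Likelihood Equations

Define

$$D^2(\theta)=\min_{d\in\mathcal F}(\eta-d)^\top\Omega(\eta-d),\qquad \hat J(\theta)=\min_{c_1,c_2\in\mathbb R}\left\langle\big(\zeta_m(t)-c_1t-c_2\sqrt w\big)^2\right\rangle .$$

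The ratio $D/\alpha_*$ is the sine of the angle between $\eta$ and $\mathcal F$ in the inner product given by $\Omega$. It depends on the unknown population. In contrast, $\hat J$ is the mean squared residual of a regression on fitted quantities.

**Theorem 1.** *Assume (C1) and (C2), and fix $b>1$. Then*

$$\sup_{\theta}\left|\frac{n\,\hat J(\theta)\,D^2(\theta)}{p}-1\right|\longrightarrow0\quad\text{in probability}, \tag{4}$$

*where the supremum is over all $b$-regular roots, and is zero if there are none. There is $c>0$ such that, with probability tending to one, $c\le\hat J\le1/c$ at all these roots. If $k=0$, the probability that a $b$-regular root exists tends to zero.*

**Proof of Theorem 1.** See Appendix A.3. □

The theorem includes local maxima and saddle points. Its proof shows that $\Omega$ and $\Gamma\Gamma^\top$ define uniformly equivalent norms, so the angle also has order $\sqrt{p/n}$ in the within-group metric. This order cannot be improved.

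**Proposition 1.** *Assume (C1) and (C2), with $k=1$ and $M$ nondegenerate. There is $c>0$ such that, for large $n$ and every estimator $\hat d$, some orthogonal $\Gamma$ gives $P\{\sin^2(\hat d,\mathcal F)\ge cp/n\}\ge1/2$.*

Theorem 1 also permits inference on individual genes.

**Corollary 1.** *Assume (C1) and (C2). Let $\hat\theta$ be an affine equivariant estimator that is a $b$-regular root with probability tending to one. Let $H$ be a nonrandom $p\times j$ matrix of fixed rank $j$, with $H^\top d=0$ for all $d\in\mathcal F$. Then*

$$n\hat J(\hat\theta)\;\hat\eta^\top H\,(H^\top\hat\Omega^{-1}H)^{-1}H^\top\hat\eta\ \xrightarrow{\ d\ }\ \chi^2_j .$$

**Proofs of Proposition 1 and Corollary 1.** See Appendix A.4. □

In particular, if gene $l$ has zero weight in every discriminant function, then $\hat\eta_l\{n\hat J/(\hat\Omega^{-1})_{ll}\}^{1/2}$ is asymptotically standard normal. Misspecification usually calls for a sandwich variance [22]. Here the information identity survives asymptotically in the noise coordinates; see (A12).

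Any rule for choosing among roots can be made equivariant by applying it in the affine coordinates determined by the first $p+1$ observations.

### 3.2. Likelihood Maximization

Let $\bar\ell=\max\ell_0$ be the log-likelihood of the best symmetric Student fit. Define

$$\Lambda=\sup_{\xi_1,\eta_1\in\mathbb R^k}\left\{E\log2\Phi\big(\eta_1^\top(y-r\xi_1)\big)-\tfrac12\log(1+|\xi_1|^2)\right\}\ \ge 0 . \tag{5}$$

This number depends only on the law of $(M,S)$.

**Theorem 2.** *Assume (C1) and (C2).*

*(i) With probability tending to one, the set $\{\theta:\ell(\theta)\ge\bar\ell\}$ is compact, so an ML estimate exists.*

*(ii) For every $\varepsilon>0$ there is $b$ such that, with probability tending to one, every root with $\ell(\theta)\ge\bar\ell+\varepsilon$ is $b$-regular.*

*(iii) The gain $\sup\ell-\bar\ell$ converges to $\Lambda$ in probability.*

*Consequently, if $\Lambda>0$, then $n\hat JD^2/p\to1$ in probability at the ML estimate, and Corollary 1 applies to any equivariant choice of it.*

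**Proof of Theorem 2.** See Appendix A.5. □

### 3.3. Computational Issues

By Theorem 2(ii), it suffices to find a root that improves on the symmetric fit by a fixed amount. When $Ey\ne0$, an explicit starting point already gives such an improvement.

**Proposition 2.** *Assume (C1) and (C2). Let $(\bar\xi,\bar\Omega,\bar\nu)$ maximize $\ell_0$, with weights $\bar w_i$. Put $\bar d=\langle\sqrt{\bar w}\,(x-\bar\xi)\rangle$ and $\theta^0=(\bar\xi,\bar\Omega,\bar\Omega^{-1}\bar d/4,\bar\nu)$. Then*
$$\ell(\theta^0)\ge\bar\ell+|Ey|^2/16-o_P(1).$$

**Proof of Proposition 2.** See Appendix A.6. □

Suppose that $Ey\neq0$ and that an algorithm started at $\theta^0$ never decreases $\ell$. With probability tending to one, its iterates stay in a compact set, and Theorem 1 covers every limit point that is a root. We make no claim about the number of iterations.

## 4. Application to Specific Populations

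**Proposition 3.** *Under (C1), $\Lambda>0$ in each of the following cases.*

*(a) $Ey\ne0$, that is, $E(M/S)/E(1/S)\ne E(M/S^2)/E(1/S^2)$.*

*(b) $S$ is constant and some linear combination of $M$ has a nonzero third central moment.*

*(c) $M=LU$, where $U\in\{0,1\}$ is nondegenerate, the law of $(U,S)$ is fixed, and $L$ is large enough.*

**Proof of Proposition 3.** See Appendix A.6. □

*Two normal subtypes.* Suppose the centers are distinct and the covariance matrices proportional. Unequal covariance matrices give case (a), as in Section 2.3. Equal covariance matrices with unequal proportions give case (b). Thus ML estimates Fisher's direction at the optimal rate for every fixed separation, except possibly when both the proportions and the covariance matrices are equal.

*Two heavy-tailed subtypes.* Case (c) covers sufficiently separated normal or Student groups with proportional scale matrices, in any fixed proportions. It includes balanced groups, for which the population may have no skewness, and Cauchy groups, for which it has no mean.

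*Skew-t data.* An ST vector with fixed degrees of freedom and fixed nonzero shape size has the form (2) with $k=1$ and $M=cS|N|$, where $N$ is standard normal and independent of $S$. Here $\mathcal F$ is the line of the true shape vector. Case (a) holds because $S$ is not constant. Hence, under (C2), Method 2 of [2] with bounded degrees of freedom estimates the shape direction at the rate $\sqrt{p/n}$. Case (b) gives the same conclusion for skew-normal data.

## 5. Concluding Remarks

Under (C1) and (C2), fitting an ST distribution is a method of unsupervised discriminant analysis. A root with a nonvanishing likelihood gain points into Fisher's subspace, and its error can be read from the fit. This does not rely on the agreement between skewness and kurtosis that first motivated the method.

The results are asymptotic in the dimension, so they do not certify the small gene groups analyzed in [2]. When $k>1$, the shape vector gives only one direction in $\mathcal F$. A positive gain does not prove that discrete subtypes exist, since $M$ may be continuous. Unbounded degrees of freedom, nonproportional covariance matrices and sample sizes proportional to $p$ are not covered.

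## Appendix A

### Appendix A.1. Preliminaries

By affine equivariance we work in the coordinates (3), so that $r_ix_i=(y_i,g_i)$. The vector $Z=(r,y,g)\in\mathbb R^{p+1}$ satisfies $EZZ^\top=I$ and is sub-Gaussian uniformly in $p$. Given $(M,S)$, the vector $(y,g)$ is normal with covariance $\operatorname{diag}(C^{-1},I)$.

Put $\delta=\sqrt{p/n}$, $\|h\|_n=\langle h^2\rangle^{1/2}$ and $\|h\|_\infty=\max_i|h_i|$. Error terms for vectors and matrices refer to the Euclidean norm $|\cdot|$ and the operator norm $\|\cdot\|$. The function $\zeta=\phi/\Phi$ satisfies $\zeta'(t)=-t\zeta(t)-\zeta(t)^2$.

**Lemma A1.** *For $m\ge1$,*
$$|\zeta_m'|\le2,\qquad 0<\zeta_m(t)\le1+2|t|,\qquad -m<t\zeta_m(t)\le1 .$$
*As $m\to\infty$, $\zeta_m\to\zeta$ and $\zeta_m'\to\zeta'$ locally uniformly.*

**Proof.** Let $\psi=-f_m'/f_m=(m+1)t/(m+t^2)$. Then $\zeta_m'=-\zeta_m(\psi+\zeta_m)$, and the limits follow from $f_m\to\phi$ and $T_m\to\Phi$.

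Since $\psi'\le2$, each function $t\mapsto e^{t^2}f_m(t-u)$ is log-convex. So is its integral over $u>0$, which gives $\zeta_m'\ge-2$.

For $t\ge0$ we have $\zeta_m'<0$. For $t<0$, the function $f_m(t)(m+t^2)/(m|t|)$ vanishes at $-\infty$ and has derivative $f_m(t)(1+t^{-2})$, so it exceeds $T_m(t)$. Hence $|\psi|\le(1+1/m)\zeta_m$ and $\zeta_m'\le\zeta_m^2/m$. As $\zeta_m\le\sup|\psi|=(m+1)/(2\sqrt m)$, we get $\zeta_m'\le1$. The bound on $\zeta_m$ now follows from $\zeta_m(0)\le1$.

Finally, $tf_m(t)\le T_m(t)$ by unimodality, and integrating $(-tf_m)'<mf_m$ gives $-tf_m<mT_m$. □

**Lemma A2.** *There are events with probability tending to one on which the following hold, with deterministic bounds for the error terms.*

*(P1) $\max_i(r_i^2+|y_i|^2)=O(\log n)$ and $\max_i\big||g_i|^2/p-1\big|\to0$.*

*(P2) For continuous $F:\mathbb R^2\to\mathbb R$ of at most quadratic growth, uniformly over bounded $c_1,c_2\in\mathbb R^{p+1}$,*
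$$\langle F(c_1^\top Z,c_2^\top Z)\rangle-EF(c_1^\top Z,c_2^\top Z)\to0 .$$

*(P3) $\|g^\top Wg\|_n=o(p)$ uniformly over symmetric $W$ with $\operatorname{tr}W=0$ and $\|W\|\le1$.*

*(P4) Let $\mathcal H\subset\mathbb R^n$ be determined by $(r_i,y_i,|g_i|)_{i\le n}$. Suppose that under (P1) it can be covered by $n^{O(1)}$ balls of radius $1/n$ in $\|\cdot\|_\infty$. Then, uniformly over $h\in\mathcal H$,*
$$|\langle hg\rangle|=\delta\{(1+o(1))\|h\|_n+o(1)\},\qquad \big\|\langle h\,(gg^\top-|g|^2I/q)\rangle\big\|=O\big(\delta(1+\|h\|_\infty)\big).$$
*Countably many such sequences of sets may be prescribed.*

**Proof.** (P1) follows from (C1), chi-squared tail bounds and $\log n=o(p)$.

For (P2), independent isotropic sub-Gaussian vectors satisfy $\|\langle ZZ^\top\rangle-I\|=O_P(\delta)$ [23, Theorem 5.39]. This treats $F(x)=|x|^2$. Intersections of four half-spaces have VC dimension $O(p)$. The VC inequality [24] therefore treats indicators of rectangles, and hence continuous $F$ with compact support. By subtraction, (P2) holds for $(1+|x|^2)(1-\chi(x))$, where $\chi$ is a continuous cutoff. The expectation of this function is uniformly small when $\chi=1$ on a large ball, and the general case follows.

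For (P3), we have $E|g^\top Wg|\le\sqrt{2p}$ and $\|W\|_F\le\sqrt p$. Symmetrization and contraction [24], with random signs $\epsilon_i$, give
$$E\sup_W\langle|g^\top Wg|\rangle\le\sqrt{2p}+2\sqrt p\,E\|\langle\epsilon gg^\top\rangle\|_F=O(\sqrt p+p\delta)=o(p).$$
Since $|g_i^\top Wg_i|\le2p$ under (P1), this proves (P3).

For (P4), condition on $(r_i,y_i,|g_i|)_{i\le n}$. The directions $U_i=g_i/|g_i|$ are then independent and uniform. For $c\in\mathbb R^n$, the function $|\sum c_iU_i|$ is $|c|$-Lipschitz and has second moment $|c|^2$. By concentration on products of spheres [25], it lies in $(1\pm\varepsilon)|c|$ outside an event of probability $O(e^{-c'\varepsilon^2q})$. Take $c_i=h_i|g_i|/n$ to obtain the first estimate for one $h$.

For a unit vector $d$, the variables $h_i|g_i|^2\{(d^\top U_i)^2-1/q\}$ are centered, with subexponential norm $O(\|h\|_\infty)$. Bernstein's inequality and a $1/4$-net of the sphere [23] give the second estimate for one $h$, outside an event of probability $e^{-p}$. A union bound handles the $n^{O(1)}=e^{o(p)}$ centers of the cover. Moving $h$ by $1/n$ changes both quantities by $o(\delta)$.

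A diagonal choice of events combines these countably many assertions. □

From now on the samples belong to these events and are in general position, which holds almost surely. All further arguments are deterministic. To prove a uniform assertion, it suffices to verify it along a subsequence of any given sequence of samples and parameters.

We record four consequences of (P2). The first is uniform integrability:
$$\lim_{L\to\infty}\limsup_n\sup_{|c|\le1}\langle(c^\top Z)^2\,1\{|c^\top Z|>L\}\rangle=0. \tag{A1}$$
Therefore,
$$\|h\|_\infty=O(1),\ \|h\|_n\to0\quad\Longrightarrow\quad\sup_{|c|\le1}\|h\,c^\top Z\|_n\to0,\quad \|\langle hZZ^\top\rangle\|\to0. \tag{A2}$$
For every $h$, the Cauchy–Schwarz inequality gives
$$|\langle hZ\rangle|\le(1+o(1))\|h\|_n. \tag{A3}$$
Finally, for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for large $n$,
$$\langle1_{\mathcal I}ZZ^\top\rangle\succeq c_\varepsilon I\quad\text{for all index sets with }|\mathcal I|\ge\varepsilon n. \tag{A4}$$
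To see (A4), note that the laws of $c^\top Z$ with $|c|=1$ form a weakly compact family that does not depend on $p$. None has an atom at zero, since each has a nondegenerate normal component or is the law of $\pm r$. Thus, by (P2), there is $\varepsilon'>0$ such that, for every unit $c$, fewer than $\varepsilon n/2$ indices have $|c^\top Z_i|\le\varepsilon'$.

### Appendix A.2. The Fitted Weights Recover the Latent Scales

Put $v_i=w_i\{1+t_i\zeta_m(t_i)/m\}$. By Lemma A1, $0<v_i\le(1+1/m)w_i$. The derivative of the $i$th log-likelihood term in $Q_i$, with $\eta^\top e_i$ fixed, is $-v_i/2$. The likelihood equations are therefore

$$\Omega=\langle v\,ee^\top\rangle,\qquad\langle\zeta_m(t)\sqrt w\,e\rangle=0,\qquad\langle ve\rangle=\lambda_n\Omega\eta, \tag{A5}$$

where $\lambda_n=\langle\zeta_m(t)\sqrt w\rangle$.

Call $\theta$ *balanced* if it satisfies the first equation and $\langle t\zeta_m(t)\rangle=0$. Roots are balanced, as are solutions of the first equation with $\eta=0$. At a balanced parameter, $\langle vQ\rangle=p$ and $\langle v(\nu+Q)\rangle=m$, so $\langle v\rangle=1$.

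Write
$$z_i=r_ie_i=(y_i,g_i)-r_i\xi,\qquad R=I+\xi\xi^\top,\qquad\kappa_i=w_i/r_i^2,\qquad a_i=v_i/r_i^2 .$$

**Lemma A3.** *Along any sequence of balanced parameters, $\|R^{-1/2}\Omega R^{-1/2}-I\|\to0$. Moreover, for both $\omega=w$ and $\omega=v$,*
$$\|\sqrt\omega-r\|_n+\sup_{d^\top Rd\le1}\|\sqrt\omega\,d^\top e-d^\top z\|_n\to0 .$$

**Proof.** Put $\tilde z_i=R^{-1/2}z_i$ and $\tilde\Omega=R^{-1/2}\Omega R^{-1/2}$. The matrix $R^{-1/2}[-\xi,I]$ maps $Z_i$ to $\tilde z_i$ and has orthonormal rows. Hence $|\tilde z_i|^2=|Z_i|^2-(c^\top Z_i)^2$, where $c$ is the unit vector proportional to $(1,\xi)$.

By (A1), $\beta_n=\langle(c^\top Z)^21\{(c^\top Z)^2>\sqrt p\}\rangle\to0$. Let $\mathcal E$ be the set of indices with $(c^\top Z_i)^2>\max(p\sqrt{\beta_n},\sqrt p)$. Then $|\mathcal E|/n\le\sqrt{\beta_n}/p=o(1/p)$. By (P1), $|\tilde z_i|^2=(1+o(1))p$ uniformly outside $\mathcal E$.

Because $w_i(\nu+Q_i)=m$ and $\nu\ge\nu_0$,
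$$\langle1_{\mathcal E}\,(w+v)(1+Q)\rangle\to0. \tag{A6}$$
Since $e_ie_i^\top\preceq Q_i\Omega$, the first equation in (A5) gives
$$(1-o(1))\tilde\Omega\preceq\langle1_{\mathcal E^c}\,a\,\tilde z\tilde z^\top\rangle\preceq\tilde\Omega. \tag{A7}$$

Let $K=\max_{i\notin\mathcal E}\kappa_i$, so that $a_i\le(1+1/m)K$ outside $\mathcal E$. Fix $\varepsilon\in(0,1)$. Suppose that, along a subsequence, at least $\varepsilon n$ indices outside $\mathcal E$ have $a_i\le(1-\varepsilon)K$. Then (A4) and (A7) give $\tilde\Omega\preceq K(1-\varepsilon c_\varepsilon+o(1))I$. It follows that, for every $i\notin\mathcal E$,
$$\kappa_i=\frac{m}{\nu r_i^2+\tilde z_i^\top\tilde\Omega^{-1}\tilde z_i}\le K(1-\varepsilon c_\varepsilon+o(1)).$$
This contradicts the definition of $K$.

Thus $1_{\mathcal E^c}a/K-1$ is bounded and tends to zero in $\|\cdot\|_n$. The same holds with $\kappa$ in place of $a$, because $a_i/(1+1/m)\le\kappa_i\le K$ outside $\mathcal E$. By (A2) and (A7), $\tilde\Omega=K(I+o(1))$. Also,
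$$1=\langle v\rangle=o(1)+\langle1_{\mathcal E^c}ar^2\rangle=o(1)+K(1+o(1)),$$
so $K\to1$.

Outside $\mathcal E$, the differences in the statement equal $r$ or $d^\top z$ multiplied by $\sqrt\kappa-1$ or $\sqrt a-1$, and (A2) applies. On $\mathcal E$, each term is negligible by (A6) or (A2). □

### Appendix A.3. Proof of Theorem 1

Take a sequence of $b$-regular roots. Split $\xi=(\xi_1,\xi_2)$ and $\eta=(\eta_1,\eta_2)$ according to $\mathbb R^k\times\mathbb R^q$, and split matrices in the same way.

**Step 1: Consistency.** Put $s=\eta^\top z$. In expectations, the parameters are held fixed and $z$ is formed from a fresh copy of $Z$. Thus $E(rz)=-\xi$ and $E(zz^\top)=R$.

Lemma A3 gives $\eta^\top R\eta=\alpha_*^2+o(1)$ and $\|t-s\|_n\to0$. Lemma A1 and (A1) then give $\|\zeta_m(t)-\zeta(s)\|_n\to0$. Applying Lemma A3 and (P2) to (A5), we obtain $\lambda_n=E\{r\zeta(s)\}+o(1)$ and

$$R^{-1/2}E\{\zeta(s)z\}\to0,\qquad R^{-1/2}E\{(r-\lambda_ns)z\}\to0. \tag{A8}$$

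Pass to a subsequence on which $(\eta^\top\xi,\eta_1,|\eta_2|)$ converges. Then $(r,s)$ converges in law, with all moments, to a pair $(r,\tau)$. We have $\alpha^2:=E\tau^2>0$ and $\lambda_n\to\lambda:=E\{r\zeta(\tau)\}$. Put
$$u=r-\lambda\tau,\qquad A=E\zeta(\tau)^2,\qquad B=Eu^2.$$
Multiplying (A8) by $\eta^\top R^{1/2}$ gives $E\{\tau\zeta(\tau)\}=0$ and $E(\tau u)=0$. Together with the differential equation of $\zeta$, these identities imply

$$-E\zeta'(\tau)=A,\qquad E\{u\zeta(\tau)\}=\lambda,\qquad E(ru)=B=1-\lambda^2\alpha^2. \tag{A9}$$

The identity $E\{\tau\zeta(\tau)\}=0$ prevents $\tau$ from being a multiple of $r$. So $\tau$ is nondegenerate normal given $(M,S)$. As $\zeta$ is not affine, the variables $r$, $\tau$ and $\zeta(\tau)$ are linearly independent. Hence $B>0$ and
$$J:=A-\lambda^2/B>0 .$$
The number $J$ is the mean squared residual of $\zeta(\tau)$ on $(\tau,r)$. The empirical Gram matrix of $(\zeta_m(t),t,\sqrt w)$ converges to the Gram matrix of $(\zeta(\tau),\tau,r)$, so $\hat J\to J$.

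The second relation in (A8) reads $R^{-1/2}(\xi+\lambda_nR\eta)\to0$. Therefore
$$\frac{|\xi|^2}{1+|\xi|^2}=\xi^\top R^{-1}\xi\to\lambda^2\alpha^2=1-B<1,$$
and $\xi$ is bounded. We may thus remove $R^{-1/2}$ from (A8).

Gaussian integration by parts gives $E\{\zeta(s)g\}=\eta_2E\zeta'(s)$. By (A9), the last $q$ coordinates of (A8) become
$$A\eta_2+\lambda\xi_2\to0,\qquad\lambda\eta_2+B\xi_2\to0 .$$
Since $AB>\lambda^2$, both $\eta_2$ and $\xi_2$ tend to zero. If $k=0$, this contradicts $\alpha>0$, which proves the last assertion of the theorem.

Otherwise, pass to a subsequence with $(\xi_1,\eta_1)\to(\xi_1^\infty,\eta_1^\infty)$. We can take $\tau=(\eta_1^\infty)^\top(y-r\xi_1^\infty)$, and we define $\tau_i$ and $u_i$ accordingly.

**Step 2: Comparison with a rotation invariant parameter.** For a symmetric matrix $N$, let $N^\circ=\operatorname{diag}\{N_{11},(\operatorname{tr}N_{22}/q)I\}$. This is the average of $N$ under orthogonal transformations of the last $q$ coordinates, so $\|N^\circ\|\le\|N\|$. Put $P=\Omega^{-1}$ and
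$$\Delta=\delta+|\eta_2|+|\xi_2|+\|P-P^\circ\| .$$
By Step 1 and Lemma A3, $\Delta\to0$ and $\|P_{22}-I\|\to0$.

A superscript $\circ$ on $z,s,\kappa,a,t$ means that $(\xi,\eta,P)$ is replaced by $((\xi_1,0),(\eta_1,0),P^\circ)$. By (P1), uniformly in $i$, the numbers $\kappa_i$ and $\kappa_i^\circ$ tend to one, and $|t_i|+|t_i^\circ|=o(\sqrt p)$. Hence $a_i$ and $a_i^\circ$ also tend uniformly to one.

Let $W=P_{22}-(\operatorname{tr}P_{22}/q)I$, which is traceless with $\|W\|\le\Delta$. By (P1), uniformly in $i$,
$$z_i^\top Pz_i-(z_i^{\circ})^\top P^\circ z_i^\circ=g_i^\top Wg_i+O\big(\Delta\sqrt{p\log n}\big).$$
Since $\kappa_i=m/(\nu r_i^2+z_i^\top Pz_i)$, property (P3) gives

$$\|\kappa-\kappa^\circ\|_\infty=O(\Delta),\qquad\|\kappa-\kappa^\circ\|_n=o(\Delta). \tag{A10}$$

Now $t=\sqrt\kappa\,s$ and $s=s^\circ+\eta_2^\top g-r\,\eta_2^\top\xi_2$. By (A10) and (A2),
$$\|t-t^\circ-\eta_2^\top g\|_n=o(\Delta),\qquad\|t-t^\circ\|_\infty=O(\Delta\sqrt p).$$
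The derivative of $t\zeta_m(t)$ is at most $1+4|t|=o(\sqrt p)$ in absolute value on the relevant range. Consequently, (A10) also holds for $a-a^\circ$.

By the mean value theorem, $\zeta_m(t_i)-\zeta_m(t_i^\circ)=\zeta_m'(\tilde t_i)(t_i-t_i^\circ)$, with $\|\tilde t-\tau\|_n\to0$. By Lemma A1, the vector $\zeta_m'(\tilde t)-\zeta'(\tau)$ is bounded and tends to zero in $\|\cdot\|_n$.

Define $\rho=\sqrt\kappa\,\zeta_m(t)$ and $\sigma=a(r-\lambda_ns)$. Define $\rho^\circ$ and $\sigma^\circ$ likewise, with the same $\lambda_n$. The preceding bounds, the linear growth of $\zeta_m$ and (A2) yield

$$\|\rho-\rho^\circ-\zeta'(\tau)\,\eta_2^\top g\|_n=o(\Delta),\qquad\|\sigma-\sigma^\circ+\lambda\,\eta_2^\top g\|_n=o(\Delta). \tag{A11}$$

**Step 3: Linearization.** We apply (P4) to the vectors $a^\circ$, $\rho^\circ$, $\sigma^\circ$, $\zeta(\tau)$ and $u$, the coordinates of $a^\circ(y-r\xi_1)$, and their linear combinations with bounded coefficients.

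These vectors depend on the data only through $(r_i,y_i,|g_i|)$, once a fixed number of parameters is given. The parameters are $\xi_1,\eta_1,P_{11},\operatorname{tr}P_{22}/q,\nu,\lambda_n,\xi_1^\infty,\eta_1^\infty,\lambda$ and the coefficients. Restrict them to a ball of integer radius, with $P_{11}\succeq0$, $\operatorname{tr}P_{22}/q\in[1/2,2]$ and $\nu\in[\nu_0,\nu_1]$. Then (P1) gives $|t_i^\circ|^2=O(\log n)$, so $T_m(t_i^\circ)\ge n^{-O(1)}$ by Lemma A1. Also $|\partial_m\log f_m(t)|\le2+t^2$ for $m\ge3$. All derivatives in the parameters are therefore $n^{O(1)}$, and a grid gives the required cover. There are countably many radii, as (P4) permits.

Equations (A5) state that $\Omega=\langle azz^\top\rangle$ and $\langle\rho z\rangle=\langle\sigma z\rangle=0$. The last $q$ coordinates of the latter two give
$$\langle\rho g\rangle=(\lambda+o(1))\xi_2,\qquad\langle\sigma g\rangle=(B+o(1))\xi_2 .$$
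Both $\rho^\circ-\zeta(\tau)$ and $\sigma^\circ-u$ tend to zero in $\|\cdot\|_n$. By (P4), their averages against $g$ are $o(\delta)$. By (P2) and (A9), $\langle\zeta'(\tau)gg^\top\rangle=-AI+o(1)$. Inserting (A11) and using (A3), we obtain

$$A\eta_2+\lambda\xi_2=\langle\zeta(\tau)g\rangle+o(\Delta),\qquad\lambda\eta_2+B\xi_2=\langle ug\rangle+o(\Delta). \tag{A12}$$

The coefficient matrix on the left is the second moment matrix of $(\zeta(\tau),u)$. This is the information identity mentioned in Section 3.1. The matrix is invertible, so (P4) gives $|\eta_2|+|\xi_2|=O(\delta)+o(\Delta)$.

Next put $N=\langle a^\circ z^\circ(z^\circ)^\top\rangle$. By (A2) and the bounds on $a-a^\circ$, we have $\Omega=N+O(|\xi_2|)+o(\Delta)$. By (P4), $\|N-N^\circ\|=O(\delta)$. The matrix $(N^\circ)^{-1}$ is unchanged by the operation $\circ$, and $\|P\|$ is bounded. Hence
$$\|P-P^\circ\|\le2\|P-(N^\circ)^{-1}\|=O(\delta)+o(\Delta).$$
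Altogether $\Delta=O(\delta)+o(\Delta)$, and so $\Delta=O(\delta)$.

Eliminating $\xi_2$ from (A12) gives
$$J\eta_2=\big\langle\{\zeta(\tau)-\lambda u/B\}\,g\big\rangle+o(\delta).$$
Since $\|\zeta(\tau)-\lambda u/B\|_n^2\to J$, property (P4) shows that $|\eta_2|^2=(1+o(1))\delta^2/J$. Finally, the Schur complement formula gives
$$D^2=\eta_2^\top(P_{22})^{-1}\eta_2=(1+o(1))|\eta_2|^2.$$

Every sequence of regular roots therefore has a subsequence along which $n\hat JD^2/p\to1$ and $\hat J$ has a limit in $(0,\infty)$. This proves the theorem. □

### Appendix A.4. Proofs of Proposition 1 and Corollary 1

For Proposition 1, take $\mu=0$ and $\Gamma$ orthogonal with first column $d$. Given $(M,S)$, the observation is $N(Md,S^2I)$. Revealing $(M,S)$ shows that the Kullback–Leibler divergence between samples with directions $d$ and $d'$ is at most $nE(M^2/S^2)|d-d'|^2/2$.

For small $\varepsilon$, the Varshamov–Gilbert bound gives at least $e^{q/8}$ vectors
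$$d=(\sqrt{1-\varepsilon^2},\ \varepsilon\omega/\sqrt q),\qquad\omega\in\{\pm1\}^q,$$
with mutual distances in $[\varepsilon,2\varepsilon]$. Take $\varepsilon^2=c'p/n$ with $c'$ small. Fano's inequality [26] shows that, for one of these vectors, the estimated line makes an angle of at least $\varepsilon/2$ with $d$ with probability at least $1/2$. □

For Corollary 1, the statistic is affine invariant and depends only on the column space of $H$. In the coordinates (3), we may assume that the first $k$ rows of $H$ vanish and that the remaining block $H_2$ has orthonormal columns. Since $\|P_{22}-I\|\to0$ and $n\hat J|\hat\eta_2|^2/p\to1$, the statistic equals
$$(1+o_P(1))\;p\,|H_2^\top\hat\eta_2|^2/|\hat\eta_2|^2 .$$
The law of the sample is invariant under orthogonal transformations of its last $q$ coordinates. By equivariance, $\hat\eta_2/|\hat\eta_2|$ is uniform on the sphere given $\hat\eta_2\ne0$. The limit is therefore $\chi^2_j$. □

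### Appendix A.5. Proof of Theorem 2

**Step 1: The superlevel sets of $\ell_0$ are compact.** Fix a sample with $n$ so large that $(\nu_1+p)/n<\min(1,\nu_0)$. Let $V$ be the positive definite matrix of order $p+1$ defined by
$$(1,x^\top)V(1,x^\top)^\top=1+(x-\xi)^\top\Omega^{-1}(x-\xi).$$
Then $\det V=1/\det\Omega$, and its extreme eigenvalues satisfy $\lambda_{\min}\le1\le\lambda_{\max}$.

Consider the $p+1$ observations with the smallest $Q_i$. They are affinely independent. By Hadamard's inequality, the product of their values $1+Q_i$ is at least $c\det V$. The largest of these values is at least $c\lambda_{\max}$. Here $c>0$ depends only on the sample. Hence
$$\sum_i\log(1+Q_i)\ge\log\det V+(n-p-1)\log\lambda_{\max}-\text{const}.$$
Using $\det V\le\lambda_{\min}\lambda_{\max}^p$, we get
$$2\ell_0\le\text{const}+(1-m/n)\log\lambda_{\min}-(\nu-m/n)\log\lambda_{\max}.$$
On a superlevel set, $V$ and $V^{-1}$ are thus bounded, and so are $\xi$, $\Omega$ and $\Omega^{-1}$.

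**Step 2: The cost of moving the location.** Suppose that $\Omega=\langle w\,ee^\top\rangle$. For any $\xi'$, put $\Omega'=\langle w(x-\xi')(x-\xi')^\top\rangle$ with the same weights, and let $Q_i'$ be the new distances. Then $\langle wQ'\rangle=\langle wQ\rangle=p$. Concavity of the logarithm gives

$$\ell_0(\xi',\Omega',\nu)\ge\ell_0(\xi,\Omega,\nu)+\tfrac12\log(\det\Omega/\det\Omega'). \tag{A13}$$

Given any sequence $(\xi,\nu)$, choose $\Omega$ to maximize $\ell_0$. The parameter $(\xi,\Omega,0,\nu)$ is balanced. Put $d=\langle we\rangle$ and $\xi'=\xi+d$, so that $\Omega'=\Omega-dd^\top$. Lemma A3 and (P2) give $R^{-1/2}(d+\xi)\to0$. Therefore
$$\det\Omega'/\det\Omega=1-d^\top\Omega^{-1}d=(1+|\xi|^2)^{-1}+o(1).$$
It follows from (A13) that, uniformly over all $(\xi,\Omega,\nu)$,

$$\exp\{2(\ell_0-\bar\ell)\}\le(1+|\xi|^2)^{-1}+o(1). \tag{A14}$$

In particular, a maximizer $(\bar\xi,\bar\Omega,\bar\nu)$ of $\ell_0$ has $\bar\xi\to0$. By Lemma A3, $\|\bar\Omega-I\|\to0$.

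**Step 3: Parts (i) and (ii).** If $\ell\ge\bar\ell$, then $\ell_0\ge\bar\ell-\log2$. By (A14), $|\xi|^2\le3+o(1)$, so $|\xi|\le2$ for large $n$.

For such $\xi$ and a unit vector $d$, we have $E(d^\top z)^2\le5$. Given $(M,S)$, the variable $d^\top z$ is normal with variance bounded away from zero. Hence $P(d^\top z<-2)$ is bounded below. By (P2), there is $c_0>0$ such that, for large $n$,

$$\#\{i:d^\top z_i<-1\}\ge c_0n\quad\text{whenever }|d|=1,\ |\xi|\le2. \tag{A15}$$

For a fixed sample, Step 1 confines $(\xi,\Omega,\nu)$ to a compact set, on which the $\kappa_i$ are bounded below. By (A15), $\min_it_i\to-\infty$ uniformly as $|\eta|\to\infty$. Thus $\eta$ is also bounded on $\{\ell\ge\bar\ell\}$, which proves (i).

Now take a sequence of roots with $\ell\ge\bar\ell+\varepsilon$. Since $\log2T_m(t)\le|t|$, Lemma A3 gives
$$\varepsilon\le\langle\log2T_m(t)\rangle\le\|t\|_n=(1+o(1))\alpha_* .$$
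If $\alpha_*\to\infty$ along a subsequence, then $|\eta|\to\infty$, because $\|\Omega\|$ is bounded. By Lemma A3 and (A15), at least $c_0n/2$ indices then have $t_i<-|\eta|/2$. Consequently,
$$\langle\log2T_m(t)\rangle\le\log2+\tfrac12c_0\log T_m(-|\eta|/2)\to-\infty .$$
This contradiction proves (ii).

**Step 4: Part (iii).** Fix $\xi_1,\eta_1\in\mathbb R^k$ and put $d=(\xi_1,0)$. Consider the parameter $(\bar\xi+d,\ \bar\Omega+dd^\top,\ (\eta_1,0),\ \bar\nu)$. Since $\langle\bar w\rangle=1$ and $\langle\bar w(x-\bar\xi)\rangle=0$, inequality (A13) gives
$$\ell_0\ge\bar\ell-\tfrac12\log(1+|\xi_1|^2)+o(1).$$
At this parameter, (P1) gives $\kappa_i\to1$ uniformly, so $\|t-\eta_1^\top(y-r\xi_1)\|_n\to0$. Lemma A1 and (P2) then show that
$$\langle\log2T_m(t)\rangle\to E\log2\Phi\big(\eta_1^\top(y-r\xi_1)\big).$$
Hence $\liminf(\sup\ell-\bar\ell)\ge\Lambda$.

For the reverse inequality, since $\Lambda\ge0$, we need only consider subsequences on which the gain stays away from zero. There the ML estimates are regular by (ii). Step 1 of Appendix A.3 provides a further subsequence with $|\xi-(\xi_1^\infty,0)|\to0$ and $\|t-\tau\|_n\to0$. By (A14), the gain is at most
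$$E\log2\Phi(\tau)-\tfrac12\log(1+|\xi_1^\infty|^2)+o(1)\le\Lambda+o(1).\qquad\square$$

### Appendix A.6. Proofs of Propositions 2 and 3

For Proposition 2, Lemma A1 gives $\log2T_m(t)\ge\zeta_m(0)t-t^2$, and $\zeta_m(0)\ge1/2$ for large $p$. Put $\beta=\bar d^\top\bar\Omega^{-1}\bar d$. At $\theta^0$ we have $\langle t\rangle=\beta/4$ and $\langle t^2\rangle=\beta/16$, so the gain is at least $\beta/16$. Lemma A3, (P2) and $\bar\xi\to0$ give $\beta\to|Ey|^2$. □

For Proposition 3, put $c=\sqrt{2/\pi}$. The expression in (5) vanishes at the origin. In case (a), its gradient in $\eta_1$ at the origin is $cEy\neq0$.

In case (b), $r=1$, and some unit vector $d$ has $\gamma=E(d^\top y)^3>0$. On the whole real line,
$$\log2\Phi(t)=ct-\tfrac12c^2t^2+\tfrac16(2c^3-c)t^3+O(t^4).$$
At $\eta_1=\varepsilon d$ and $\xi_1=-c\varepsilon d$, the terms of order $\varepsilon^2$ in (5) cancel. What remains is $(2c^3-c)\gamma\varepsilon^3/6+O(\varepsilon^4)$, which is positive for small $\varepsilon>0$.

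In case (c), exchange the labels if necessary so that $\pi_1=E(r^2U)\le1/2$. As $L\to\infty$, $y$ converges in mean square to
$$y_\infty=\frac{r(U-\pi_1)}{\sqrt{\pi_1(1-\pi_1)}}\ge-r .$$
Take $\xi_1=-3/2$, so that $y_\infty-r\xi_1>0$. With $y_\infty$ in place of $y$, the expression in (5) tends to $\log2-\frac12\log(13/4)>0$ as $\eta_1\to\infty$. Fix $\eta_1$ for which it is positive. By mean square continuity, it remains positive for large $L$. □
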